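# Shallow ReLU neural networks with exact boundary values in high-dimensional approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dũng and Nguyen approximated functions of Hölder–Zygmund mixed smoothness $\alpha\in(1,2]$ with zero boundary values on the $d$-dimensional cube, in the norm of $\mathring W^1_p$, by ReLU networks of depth $O(\log d\,\log\varepsilon^{-1})$ and size $O(\varepsilon^{-1/(\alpha-1)}\log\varepsilon^{-1})$. We reduce the depth to one hidden layer, while still requiring the output to vanish on the boundary. For fixed $d\ge2$, the least size has the exact order $\varepsilon^{-1/(\alpha-1)}$ if $\alpha<2$ and $1\le p\le\infty$, and the exact order $\varepsilon^{-1}\log\varepsilon^{-1}$ if $\alpha=2$ and $1\le p<\infty$. The lower bounds allow arbitrary weights and do not use the boundary condition. For $\alpha=2$ and $p\le2$, the constant in our upper bound decays like $B^{-d}$ for every $B<3/2$, faster than in their bound for deep networks. For $\alpha=2$ and $p=\infty$, a gap of $(\log\varepsilon^{-1})^{1/2}$ remains. We also show that a nonzero network with one hidden layer which vanishes on the boundary has at least $2^{d-2}$ nodes.

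## 1 Introduction

Functions of mixed smoothness can be approximated in the energy norm on sparse grids, at a rate that does not depend on the dimension [5]. Deep ReLU networks inherit such rates by emulating products of hat functions [7, 13]. The emulation uses depth twice: to multiply accurately, and to keep supports local, so that boundary values are preserved. A network with one hidden layer is a sum of ridge functions and has neither tool.

Let $\mathring U^\alpha_\infty$, $1<\alpha\le2$, be the unit ball of the Hölder–Zygmund space of mixed smoothness $\alpha$ on $\mathbb I^d=[0,1]^d$ with zero boundary values. Dũng and Nguyen [7] approximate every $f\in\mathring U^\alpha_\infty$ within $\varepsilon$ in $\mathring W^1_p$ by a network of depth $O(\log d\,\log\varepsilon^{-1})$ and size at most
$$
C\,B^{-d}\,\varepsilon^{-1/(\alpha-1)}\log\varepsilon^{-1}. \tag{1.1}
$$
Their lower bound concerns $p=\infty$. For bounded depth it has the order $\varepsilon^{-1/(\alpha-1)}/\log\varepsilon^{-1}$.

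We recall the results closest to ours. Much deeper networks achieve better rates for mixed smoothness, both in Sobolev norms [10, 19] and in $L_p$ [20]. For small depth, Korobov functions ($\alpha=2$) were approximated in Lebesgue norms with two hidden layers in [4] and with one in [11]. Shallow networks have also been studied on isotropic Sobolev classes [16], on variation spaces [17], and on critical Besov classes [18], where the allocation of nodes among scales also produces logarithmic factors. In numerical work, Dirichlet conditions are usually imposed by a cut-off factor or by a penalty; see [14] for the latter.

The purpose of this paper is to find what remains of (1.1) at the smallest possible depth. Let $n(\varepsilon)$ be the least number of nodes in a single hidden layer that suffices to approximate the gradient of every $f\in\mathring U^\alpha_\infty$ within $\varepsilon$ in $L_p$. Let $\mathring n(\varepsilon)$ be the same number for networks that vanish on $\partial\mathbb I^d$. For fixed $d\ge2$, $\alpha$ and $p$, as $\varepsilon\to0$, we prove
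$$
n(\varepsilon)\asymp\mathring n(\varepsilon)\asymp
\begin{cases}
\varepsilon^{-1/(\alpha-1)}, & 1<\alpha<2,\ \ 1\le p\le\infty,\\[2pt]
\varepsilon^{-1}\log\varepsilon^{-1}, & \alpha=2,\ \ 1\le p<\infty .
\end{cases} \tag{1.2}
$$
Thus, for $\alpha<2$, both the depth and the logarithm in (1.1) can be removed. For $\alpha=2$ and $p<\infty$ the depth can be removed, but then the logarithm is necessary. For $\alpha=2$ and $p=\infty$ we obtain the same lower bound and the upper bound $\varepsilon^{-1}(\log\varepsilon^{-1})^{3/2}$.

Two further results concern the dimension. If $\alpha=2$ and $p\le2$, which includes the energy norm, then one hidden layer achieves (1.1) with any $B<3/2$. The value of $B$ in [7] is below $1.38$ in this case. On the other hand, the least number of nodes in a nonzero shallow network vanishing on $\partial\mathbb I^d$ lies between $2^{d-2}$ and $d2^{d-1}+1$.

The main difficulty is the logarithmic lower bound. For $\alpha=2$, linear sparse-grid spaces of dimension $n$ already give the error $O(1/n)$ [5, 7]. So $n$ freely chosen ReLU nodes do worse than a fixed $n$-dimensional space, and capacity arguments such as the VC-dimension method of [7] cannot detect this. Instead we filter the network according to the slopes of its nodes. The filtered network solves an elliptic equation in space, and is a rational function of the filter parameter. We compare a lower estimate from the first property with an upper estimate from the second. The estimate for rational functions is in the spirit of Newman [15].

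For the upper bounds we expand dyadic blocks into ridge functions, as in ridgelet analysis [6], and discretize by stratified sampling, following [1, 9, 12]. The new ingredient is a family of small groups of ridge functions that cancel on the boundary for every profile.

Section 2 introduces shallow networks and treats the boundary condition. Section 3 contains the function classes and the ridge expansions. The upper and lower bounds are in Section 4, and Section 5 lists what remains open. Two proofs are deferred to the Appendix.

**Notation.** Vectors are bold, $|\mathbf k|_q$ is the $\ell_q$ (quasi-)norm, and $\mathrm i$ is the imaginary unit. We put
$$
|f|_{1,p}=\Big(\sum_{i=1}^d\|\partial_if\|_{L_p(\mathbb I^d)}^p\Big)^{1/p},
$$
with the maximum for $p=\infty$. This is the norm of $\mathring W^1_p$ used in [7]. Norms of univariate $2$-periodic profiles are taken over a period. Splines are continuous and piecewise linear. The letters $c,C$ denote positive constants that may change from line to line.

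## 2 Shallow ReLU neural networks

Let $\sigma(t)=\max(t,0)$. A *shallow network of width $n$* has the output
$$
N(\mathbf x)=c_0+\sum_{j=1}^nc_j\,\sigma(\mathbf w_j\cdot\mathbf x+b_j),\qquad \mathbf x\in\mathbb I^d,
$$
with arbitrary real parameters. We denote the set of these outputs by $\Sigma_n$, and the subset of those vanishing on $\partial\mathbb I^d$ by $\mathring\Sigma_n$. In particular, $\mathring\Sigma_0=\{0\}$.

In the terminology of [7], these networks have depth $2$ and share one architecture of size $(d+2)n+1$. Conversely, a network of depth $2$ and size $W$ has its output in $\Sigma_W$. Bounds for the width therefore give bounds for the size.

**Theorem 2.1.** *Let $d\ge2$. The least $n$ with $\mathring\Sigma_n\ne\{0\}$ satisfies $2^{d-2}\le n\le d2^{d-1}+1$.*

*Proof.* We work on $[-1,1]^d$. Write a nonzero $N\in\mathring\Sigma_n$ as an affine function plus $\sum_Hc_H|\ell_H|$. Here $c_H\ne0$, and the $H=\{\ell_H=0\}$ are at most $n$ distinct hyperplanes meeting the open cube. This family is nonempty, since an affine function vanishing on the boundary is zero.

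Let $H=\{\mathbf w\cdot\mathbf x=b\}$ belong to the family, and suppose that
$$
|w_i|<\sum_{j\ne i}|w_j|. \tag{2.1}
$$
Since $|b|<|\mathbf w|_1$, we have $\big||b|-|w_i|\big|<\sum_{j\ne i}|w_j|$. Hence $H$ cuts the relative interior of one of the faces $x_i=\pm1$. As $N$ vanishes on this face, the kink must be cancelled by another hyperplane of the family with the same trace. After scaling, its normal differs from $\mathbf w$ in the $i$th coordinate and in no other.

Start from any normal and order the coordinates so that $|w_1|\ge|w_2|\ge\dots\ge|w_d|$. For $i=3,\dots,d$ in turn, either keep the current normal or change its $i$th coordinate as above. Condition (2.1) holds at step $i$, because the coordinates $1,2,i$ are still the original ones. We obtain $2^{d-2}$ different normals with the same $w_1\ne0$. This proves the lower bound.

For the upper bound, let $\Lambda(t)=1-|t|$ on $[-1,1]$ and $\Lambda(t+2)=-\Lambda(t)$. The function $\sum_{\mathbf e\in\{\pm1\}^d}\Lambda(\mathbf e\cdot\mathbf x)$ is nonzero at the origin. On the faces $x_i=\pm1$ its terms cancel under $e_i\mapsto-e_i$. Since $\Lambda$ is even, the sum has $2^{d-1}$ directions with at most $d$ kinks each. One more node gives the affine part. ∎

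We shall assemble networks from independent random pieces.

**Definition 2.2.** Let $2\le p\le\infty$. A function $v\in C^1(\mathbb I^d)$ has *$p$-cost at most $V$* if, for every real $t>0$, there is a random shallow network $N$ vanishing on $\partial\mathbb I^d$ such that
$$
\mathbb E\,\mathrm{width}(N)\le t,\qquad \mathbb E\,\nabla N=\nabla v\ \text{ a.e.},\qquad \mathbb E\,|v-N|_{1,p}^2\le (V/t)^2 .
$$

**Lemma 2.3.** *Let $v=\sum_\lambda v_\lambda$ be a countable sum converging in $C^1(\mathbb I^d)$, where $v_\lambda$ has $p$-cost at most $V_\lambda$. Put $q=2/3$ if $2\le p<\infty$, and $q=1/2$ if $p=\infty$. For every $t>0$ there is $N\in\mathring\Sigma_n$ with $n\le3t$ and*
$$
|v-N|_{1,p}\le C(p)\,|\mathbf V|_q/t .
$$

*Proof.* We may assume $V_\lambda>0$ and $|\mathbf V|_q<\infty$. Take independent networks $N_\lambda$ for the parameters $t_\lambda=tV_\lambda^q/|\mathbf V|_q^q$. Their total expected width is at most $t$, so $N=\sum N_\lambda$ is almost surely a finite sum.

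For $p<\infty$, the type $2$ inequality in $L_p$ and Fatou's lemma give
$$
\mathbb E|v-N|_{1,p}^2\le C(p)\sum_\lambda(V_\lambda/t_\lambda)^2=C(p)\,|\mathbf V|_{2/3}^2/t^2 .
$$
For $p=\infty$, the triangle inequality gives $\mathbb E|v-N|_{1,\infty}\le\sum V_\lambda/t_\lambda=|\mathbf V|_{1/2}/t$. Now apply Markov's inequality to the width and to the error. ∎

## 3 Ridge expansions with homogeneous boundary condition

### 3.1 Function spaces

Put $\Delta_h^2\psi(x)=\psi(x+2h)-2\psi(x+h)+\psi(x)$. The class $\mathring U^\alpha_\infty$ consists of the continuous functions $f$ on $\mathbb I^d$ that vanish on the boundary and satisfy
$$
\Big|\Big(\prod_{i\in u}\Delta^2_{h_i}\Big)f\Big|\le\prod_{i\in u}h_i^\alpha\qquad\text{for all }u\subset\{1,\dots,d\},
$$
wherever the left side is defined. Here $\Delta^2_{h_i}$ acts on $x_i$.

We use Whitney's inequality: if $|\Delta^2_h\psi|\le M$ for all differences within an interval, then $\psi$ differs there from its chord by at most $M$. To see this, center a difference at a point of largest deviation and let it reach the nearer endpoint.

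Let $\phi_\nu(x)=\sqrt2\sin\pi\nu x$. For $\boldsymbol\nu\in\mathbb N^d$, let $\hat f_{\boldsymbol\nu}$ be the coefficient of $f$ with respect to $\prod_i\phi_{\nu_i}(x_i)$. The following facts are standard.

**Lemma 3.1.** *Every $f\in\mathring U^\alpha_\infty$, $1<\alpha\le2$, is the sum in $C^1(\mathbb I^d)$ of sine polynomials $f_{\mathbf k}$, $\mathbf k\in\mathbb N_0^d$. The coefficients of $f_{\mathbf k}$ are at most $|\hat f_{\boldsymbol\nu}|$ in modulus, and vanish unless $2^{k_i-1}<\nu_i<2^{k_i+1}$ for all $i$. Moreover,*
$$
\|f_{\mathbf k}\|_\infty\le C(d)\,2^{-\alpha|\mathbf k|_1}. \tag{3.1}
$$
*If $\alpha=2$, then*
$$
\sum_{\boldsymbol\nu}\hat f_{\boldsymbol\nu}^{\,2}\prod_{i=1}^d(\pi\nu_i)^4\le1. \tag{3.2}
$$

*Proof.* Suppose that $\psi(0)=\psi(1)=0$ and $|\Delta_h^2\psi|\le Mh^\alpha$ on $\mathbb I$. Then the odd $2$-periodic extension satisfies $|\Delta_h^2\psi|\le4Mh^\alpha$. Indeed, for a difference straddling $0$ with $h\le1/2$, subtract the chord over $[0,2h]$, which is an odd function, and use Whitney's inequality. The other integers are treated in the same way. For $h>1/2$, use $\|\psi\|_\infty\le M2^{-\alpha}$.

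Extending $f$ in one variable after another, we see that its full mixed difference is at most $4^d\prod h_i^\alpha$ on $\mathbb R^d$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define $f_{\mathbf k}$ by the multiplier
$$
\prod_i\big(\chi_0(2^{-k_i}\nu_i)-\chi_0(2^{1-k_i}\nu_i)\big).
$$
Each univariate kernel is a dilate of an even Schwartz function of mean zero. Convolution with it is therefore an integral of second differences, which gives (3.1). Bernstein's inequality gives convergence in $C^1$.

For $\alpha=2$, the centered mixed difference with all steps $h$, divided by $h^{2d}$, is bounded by $1$ on $[h,1-h]^d$ and by $4^d$ elsewhere. Parseval's identity and Fatou's lemma give (3.2) as $h\to0$. ∎

### 3.2 Ridge expansions

Write $\mathbf x=(x,\mathbf y)$ with $\mathbf y=(y_2,\dots,y_d)$. An *atom* is a sum of at most eight terms,
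$$
P(\theta,y)=\sum_{a,b\in\mathbb Z}c_{a,b}\,e^{\mathrm i\theta(ay+b)},\qquad\sum|c_{a,b}|\le3,
$$
such that $P(\theta,0)=P(\theta,1)=0$ for all real $\theta$. The integers $a$ that occur are its *slopes*.

Given atoms $P_2,\dots,P_d$ with coefficients $c^{(i)}_{a,b}$, a step $h>0$, and a continuous $2$-periodic complex function $g$, put
$$
Sg(x,\mathbf y)=\sum_{\mathbf a,\mathbf b}\Big(\prod_{i=2}^dc^{(i)}_{a_i,b_i}\Big)\,g\Big(x+h\sum_{i=2}^d(a_iy_i+b_i)\Big),
$$
$$
\mathring Sg(x,\mathbf y)=\tfrac12\operatorname{Im}\big(Sg(x,\mathbf y)-Sg(-x,\mathbf y)\big).
$$
We have
$$
S(e^{\mathrm i\xi\,\cdot})(x,\mathbf y)=e^{\mathrm i\xi x}\prod_{i=2}^dP_i(h\xi,y_i). \tag{3.3}
$$
By density of trigonometric polynomials, $Sg$ vanishes for $y_i\in\{0,1\}$. Also, $\mathring Sg$ is odd and $2$-periodic in $x$. Hence **$\mathring Sg$ vanishes on $\partial\mathbb I^d$ for every profile $g$.** The operator $S$ annihilates constants, because $P(0,y)=P(0,0)=0$.

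If $g$ is a spline, then $\mathring Sg$ is a shallow network. Indeed, for a real $2$-periodic spline $\psi$ with $m\ge1$ knots per period,
$$
\psi(\pm x+h\,\mathbf a\cdot\mathbf y)\ \text{ needs at most }\ m(3+h|\mathbf a|_1)\ \text{ nodes on }\mathbb I^d. \tag{3.4}
$$

Our basic atoms are
$$
A_l(\theta,y)=\sin(l\theta y)\,(\cos\theta y-\cos\theta),\qquad A_{-l}(\theta,y)=A_l(\theta,1-y),\qquad l\in\mathbb N .
$$
The slopes of $A_{\pm l}$ are at most $l+1$ in modulus.

**Lemma 3.2.** *For $\theta\in[\pi/8,\pi/2]$ there are linear functionals $\gamma_l(\theta,\cdot)$, $l\ne0$, with the following property. Every $\psi\in\operatorname{span}\{\phi_1,\dots,\phi_D\}$ equals $\sum_l\gamma_l(\theta,\psi)A_l(\theta,\cdot)$ in $C^1(\mathbb I)$, and, with an absolute constant $C$,*
$$
\sum_{l\ne0}(1+|l|/D)^8\,|\gamma_l(\theta,\psi)|^2\le C\|\psi\|_{L_2(\mathbb I)}^2 .
$$

*Proof.* Take a smooth even $\chi$, supported in $[-2/3,2/3]$, with $\chi(y)+\chi(1-y)=1$ on $\mathbb I$. The function $\chi(y)\psi(y)/(\cos\theta y-\cos\theta)$ is odd, and its denominator is bounded below on the support. Its derivative of order $j\le4$ has $L_2$-norm at most $CD^j\|\psi\|_2$.

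Expand this function in the system $\sin(l\theta y)$ on $[0,\pi/\theta]$. This expands $\chi\psi$ in the atoms $A_l$, $l>0$, and Parseval's identity gives the estimate. The same argument for the sine polynomial $\psi(1-y)$ gives the terms with $l<0$. ∎

**Lemma 3.3.** *Let $g$ be a $2$-periodic trigonometric polynomial. Let $\omega_i\ge1$ satisfy $h|a|\le\omega_i$ for every slope $a$ of $P_i$, and put $\omega=\prod_i\omega_i$. Then $\mathring Sg$ has $p$-cost at most $C(d)\,\omega^2\|g''\|_2$ for $2\le p\le\infty$.*

*Proof.* Let $\Gamma(x,b)=\min(x,b)-xb/2$ on $[0,2]^2$, extended periodically in $x$. Then
$$
g-g(0)=-\int_0^2\Gamma(\cdot,b)\,g''(b)\,db .
$$
Write $g''=\sum_{j=0}^3\mathrm i^j\varrho_j$ with $0\le\varrho_j\le|g''|$. Fix $\tau>0$, and let $U$ be uniform on $(0,\tau)$. Let $\mu_j$ put mass $\tau$ at each point $b\in[0,2]$ where $\int_0^b\varrho_j$ first reaches one of the levels $U,U+\tau,\dots$. Then $\mathbb E\mu_j=\varrho_j\,db$, and the distribution functions of $\mu_j$ and $\varrho_j\,db$ differ by at most $\tau$.

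Consider the spline $\tilde g=-\sum_j\mathrm i^j\int\Gamma(\cdot,b)\,d\mu_j(b)$. Since $\partial_x\Gamma=\mathbf 1_{x<b}-b/2$ has bounded variation in $b$, we have
$$
\mathbb E\tilde g'=g',\qquad\|\tilde g'-g'\|_\infty\le C\tau .
$$
The expected number of knots per period is at most $C\|g''\|_2/\tau$; the knot at $0$ is present only if some point is selected. By (3.4), $\mathring S\tilde g$ has expected width at most $C(d)\,\omega\|g''\|_2/\tau$. Its gradient differs from that of $\mathring Sg$ by at most $C(d)\,\omega\tau$. Choose $\tau$ so that the bound for the width equals $t$. ∎

## 4 Approximation by shallow ReLU neural networks

Recall that $n(\varepsilon)$ is the least $n$ such that every $f\in\mathring U^\alpha_\infty$ admits $N\in\Sigma_n$ with $|f-N|_{1,p}\le\varepsilon$. The number $\mathring n(\varepsilon)\ge n(\varepsilon)$ is defined in the same way with $\mathring\Sigma_n$.

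### 4.1 Upper evaluation

**Theorem 4.1.** *Let $d\ge2$ and $0<\varepsilon\le1/2$. With $C=C(d,\alpha,p)$,*
$$
\mathring n(\varepsilon)\le C\begin{cases}
\varepsilon^{-1/(\alpha-1)},&1<\alpha<2,\ \ 1\le p\le\infty,\\
\varepsilon^{-1}\log\varepsilon^{-1},&\alpha=2,\ \ 1\le p<\infty,\\
\varepsilon^{-1}(\log\varepsilon^{-1})^{3/2},&\alpha=2,\ \ p=\infty .
\end{cases}
$$

*Proof.* It suffices to treat $p\ge2$. For $\mathbf k\in\mathbb N_0^d$ put $J=|\mathbf k|_\infty$ and $r=|\mathbf k|_1-J$. At most $d(r+1)^{d-2}$ indices have given values of $|\mathbf k|_1$ and $r$. Hence (3.1) and Bernstein's inequality give, for $m\in\mathbb N$,
$$
\sum_{|\mathbf k|_1>m}|f_{\mathbf k}|_{1,\infty}\le C\sum_{|\mathbf k|_1>m}2^{-(\alpha-1)|\mathbf k|_1-r}\le C2^{-(\alpha-1)m}. \tag{4.1}
$$

Fix a block, and permute the variables so that $k_1=J$. Write
$$
f_{\mathbf k}=\operatorname{Im}\sum_{\nu}e^{\mathrm i\pi\nu x}\psi_\nu(\mathbf y)
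$$
with real sine polynomials $\psi_\nu$. For $h=2^{-J-2}$, every $\theta=\pi\nu h$ that occurs lies in $[\pi/8,\pi/2]$. Apply Lemma 3.2 to $\psi_\nu$ in each variable, with this $\theta$. Norms of operators between Hilbert spaces multiply under tensor products. So (3.3) yields trigonometric polynomials $g_{\mathbf l}$ with
$$
f_{\mathbf k}=\sum_{\mathbf l}\mathring S_{\mathbf l}\,g_{\mathbf l},\qquad
\sum_{\mathbf l}\omega_{\mathbf l}^8\,\|g_{\mathbf l}''\|_2^2\le C\,16^J\|f_{\mathbf k}\|_2^2,\qquad
\omega_{\mathbf l}=\prod_{i=2}^d(1+2^{-k_i}|l_i|).
$$
Here $\mathring S_{\mathbf l}$ is built from $A_{l_2},\dots,A_{l_d}$, and the series converges absolutely in $C^1$.

By Lemma 3.3, its terms have costs at most $V_{\mathbf k,\mathbf l}=C\omega_{\mathbf l}^2\|g''_{\mathbf l}\|_2$. For $q\in\{1/2,2/3\}$ we have $\sum_{\mathbf l}\omega_{\mathbf l}^{-4q/(2-q)}\le C2^r$. Hölder's inequality therefore gives
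$$
\sum_{\mathbf l}V_{\mathbf k,\mathbf l}^q\le C\,2^{r(1-q/2)}\big(4^J\|f_{\mathbf k}\|_2\big)^q
=C\,2^{-r(5q/2-1)}\big(4^{|\mathbf k|_1}\|f_{\mathbf k}\|_2\big)^q. \tag{4.2}
$$
Note that $5q/2-1>0$. Let $\mathbf V$ collect all these costs for $|\mathbf k|_1\le m$.

If $\alpha<2$, then (3.1) and (4.2) give $|\mathbf V|_{1/2}\le C2^{(2-\alpha)m}$. Use Lemma 2.3 with $p=\infty$ and $t=2^m$. Together with (4.1), it gives the error $C2^{-(\alpha-1)m}$ with width at most $3\cdot2^m$.

If $\alpha=2$, then $\sum_{\mathbf k}(4^{|\mathbf k|_1}\|f_{\mathbf k}\|_2)^2\le C$ by (3.2). Summing (4.2) with Hölder's inequality gives $|\mathbf V|_q\le Cm^{1/q-1/2}$. Lemma 2.3 with $t=m^{1/q-1/2}2^m$ and (4.1) give the error $C2^{-m}$. The exponent $1/q-1/2$ is $1$ for $p<\infty$ and $3/2$ for $p=\infty$.

In each case, take the least $m$ for which the error bound is at most $\varepsilon$. ∎

The constant in Theorem 4.1 is not tracked in $d$. With more economical atoms we can control it in the energy norm.

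**Theorem 4.2.** *Let $\alpha=2$, $1\le p\le2$ and $1<B<3/2$. There is a constant $C(B)$ such that, for all $d\ge2$ and $0<\varepsilon\le1/2$,*
$$
\mathring n(\varepsilon)\le C(B)\,B^{-d}\,\varepsilon^{-1}\log\varepsilon^{-1}.
$$
*The same bound holds for the size of the approximating networks.*

The proof is in Appendix A.2. For comparison, the base in [7] for $\alpha=2$ is
$$
8(p+1)^{1/p}d^{-4/d}(1-2^{-\tau})(1-2^{\tau-1})
$$
with a parameter $\tau\in(0,1)$. This is at most $16(3/2-\sqrt2)<1.38$.

### 4.2 Lower evaluation

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. For $d\ge2$, $n\ge2$ and $1<\alpha\le2$, there is $f\in\mathring U^\alpha_\infty$ such that every $N\in\Sigma_n$ satisfies*
$$
\|\partial_1(f-N)\|_{L_1(\mathbb I^d)}\ge c\,12^{-d}\begin{cases}n^{-(\alpha-1)},&\alpha<2,\\ n^{-1}\log n,&\alpha=2.\end{cases}
$$

The left side is at most $|f-N|_{1,p}$ for every $p\ge1$. So Theorems 4.1 and 4.3 prove (1.2).

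The case $\alpha=2$ rests on a statement about half-planes. Put $\Omega=(-1,1)^2$ and $\Omega'=(-\frac12,\frac12)^2$. All constants in this subsection are absolute.

**Proposition 4.4.** *For every $n\ge2$ there is a real $2$-periodic trigonometric polynomial $G$, with mean zero and $\|G'\|_\infty\le2$, such that*
$$
\|G(x)y-u(x,y)\|_{L_1(\Omega)}\ge c\,\frac{\log n}{n}
$$
*for every function with real parameters of the form*
$$
u(x,y)=c_0+\sum_{i=1}^nc_i\,\mathbf 1_{\{x+a_iy+b_i>0\}}. \tag{4.3}
$$

We need three lemmas. Put $\mathcal L_s=s^2\partial_x^2+\partial_y^2$, and call $H$ *$s$-harmonic* if $\mathcal L_sH=0$. We use the Hardy–Littlewood inequality [8, §9, Lemma 2]: if $H$ is harmonic in a disc $D$ with center $z$, then
$$
|H(z)|^{1/4}\le \frac C{|D|}\int_D|H|^{1/4}. \tag{4.4}
$$
Let $\mathbb D$ be the unit disc. Fix a smooth radial $\zeta\ge0$ with integral $1$, supported in $\frac13\mathbb D$.

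The function $G$ comes from the classical Riesz product with imaginary coefficients [21]. For $m\in\mathbb N$, let $G_m$ be the periodic primitive of mean zero of
$$
\operatorname{Im}\prod_{j=1}^m\big(1+\mathrm i\,m^{-1/2}\cos4^j\pi x\big).
$$
All partial products have modulus at most $e^{1/2}<2$. The difference between the $j$th and the $(j-1)$st is bounded by $2m^{-1/2}$, and its frequencies lie in $\pm4^j\pi[\frac23,\frac43]$. The inequalities of Bernstein and Bohr therefore give
$$
|\Delta_h^2G_m|\le Cm^{-1/2}\sum_j\min(4^{-j},4^jh^2)\le Cm^{-1/2}h. \tag{4.5}
$$
Moreover, $G_m$ has period $1/2$, and the coefficient of $e^{\mathrm i4^j\pi x}$ in $G_m'$ is $\frac12m^{-1/2}$ for $1\le j\le m$.

**Lemma 4.5.** *If $4^{-m}\le s\le1$ and $H$ is $s$-harmonic in $\Omega$, then*
$$
\int_{\Omega'}\big|s^{-1}G_m(x)+H(x,y)\big|^{1/4}\,dx\,dy\ge c\,m^{-1/8}.
$$

*Proof.* For $|x_0|\le1/4$ define, on $\mathbb D$,
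$$
v(X,Y)=m^{1/2}\,(s^{-1}G_m+H)(x_0+sX/4,\;Y/4),\qquad\Lambda(x_0)=\int_{\mathbb D}v\,\mathcal L_1\zeta .
$$
By (4.5) and Whitney's inequality, $v$ is the sum of a harmonic function and a function bounded by $C$. Hence $|\Lambda|\le C$.

If $\int_{\mathbb D}|v|^{1/4}\le1$, then (4.4) bounds the harmonic part on $\frac13\mathbb D$, so $|v|\le C|v|^{1/4}$ there. In either case,
$$
|\Lambda(x_0)|\le C\int_{\mathbb D}|v|^{1/4}. \tag{4.6}
$$

On the other hand,
$$
\Lambda(x_0)=\frac{m^{1/2}s}{16}\int_{\mathbb D}\zeta(X,Y)\,G_m''(x_0+sX/4)\,dX\,dY .
$$
Choose $1\le j\le m$ with $1\le4^js\le4$. The Fourier coefficient of $\Lambda$ at the frequency $4^j\pi$ has modulus
$$
\frac{4^j\pi s}{32}\int\zeta\,\cos(4^j\pi sX/4)\ge\frac{\pi}{64}.
$$
Thus $\int_{-1/4}^{1/4}|\Lambda|\ge c$. Integrate (4.6) over $x_0$ and use Fubini's theorem. ∎

Put $\rho(t)=t/(1+t^2)$. In what follows, sets and norms in the variable $s$ refer to the measure $ds/s$.

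**Lemma 4.6.** *Let $R(s)=\sum_{i=1}^kc_i\,\rho(a_i/s)$ with real $a_i,c_i$, and let $\mathcal I=[4^{-m},1]$. Then*
$$
\int_{\mathcal I}|R|^{1/4}\,\frac{ds}s\le C\min(k,m)^{7/8}\,\|R\|_{L_2(\mathcal I)}^{1/4}.
$$

*Proof.* The bound with $m$ is Hölder's inequality. For the bound with $k$, let $R\not\equiv0$. We have $R(s)=s\,r(s^2)$, where $r$ is rational with at most $2k$ zeros and poles $z\in\mathbb C$. Hence
$$
\frac{d\ln|R|}{d\ln s}=1+2\sum_z\pm\frac{s^2}{s^2-z}.
$$
For $z=0$ the fraction equals $1$. For $z\ne0$,
$$
\Big|\frac{s^2}{s^2-z}-\mathbf 1_{\{|z|<s^2\}}\Big|\le\frac1{e^{|\ln(s^2/|z|)|}-1}.
$$
Remove the set where $|\ln(s^2/|z|)|\le1$ for some $z$; it has measure at most $2k$. On the rest, the sum of the right sides has integral at most $Ck$. So, outside a set of measure $Ck$, the logarithmic derivative is within $1/2$ of an odd integer. In particular, its modulus there is at least $1/2$.

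The function $|R|$ takes each positive value at most $4k$ times. By change of variables, the set $\{\lambda/2<|R|\le\lambda\}$ therefore has measure at most $Ck$ for every $\lambda>0$. Summing over the dyadic levels below $\lambda$, we get
$$
\int_{\mathcal I}|R|^{1/4}\,\frac{ds}s\le Ck\lambda^{1/4}+\lambda^{-7/4}\|R\|_{L_2(\mathcal I)}^2 .
$$
Take $\lambda=k^{-1/2}\|R\|_{L_2(\mathcal I)}$. ∎

Let $T_s$ be the Fourier multiplier on $\mathbb R^2$ with symbol
$$
\rho\Big(\frac{\eta}{s\xi}\Big)=\frac{s\xi\eta}{s^2\xi^2+\eta^2},
$$
so that $\mathcal L_sT_s=s\,\partial_x\partial_y$. Fix a real $\varphi\in C_c^\infty(-1,1)$ with integral $1$ whose moments of orders $1,\dots,25$ vanish. Put $\varphi_w=w^{-1}\varphi(\cdot/w)$. The symbol $*$ denotes convolution in $x$ only.

**Lemma 4.7.** *For $E\in L_1\cap L_2(\mathbb R^2)$ and $w>0$, the square function*
$$
Q_w=\Big(\int_0^\infty|\varphi_w*\partial_xT_sE|^2\,\frac{ds}s\Big)^{1/2}
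$$
*satisfies $\int_{\Omega'}Q_w^{1/2}\le C\,(\|E\|_1/w)^{1/2}$.*

The proof is in Appendix A.1.

*Proof of Proposition 4.4.* It suffices to treat large $n$. Let $m$ be the largest integer with $4^m\le n^{1/4}$, and put $G=G_m$ and $\mathcal I=[4^{-m},1]$. Given $u$ as in (4.3), put
$$
E=(u-G(x)y)\,\mathbf 1_\Omega,\qquad\varepsilon=\|E\|_1 .
$$
We may assume $\varepsilon\le1$.

*Step 1: filtering by slopes.* Define
$$
u_s=\sum_{i=1}^nc_i\,\rho(a_i/s)\,\mathbf 1_{\{x+a_iy+b_i>0\}}.
$$
Since $(s^2+a^2)\rho(a/s)=sa$, we have $\mathcal L_su_s=s\,\partial_x\partial_yu$ as distributions. Hence $\mathcal L_s(u_s-T_sE)=sG'(x)$ in $\Omega$. By Weyl's lemma,
$$
\partial_xu_s=Z_s+\partial_xT_sE\quad\text{in }\Omega,\qquad Z_s=s^{-1}G(x)+H_s, \tag{4.7}
$$
where $H_s$ is $s$-harmonic. Lemma 4.5 gives
$$
\int_{\mathcal I}\int_{\Omega'}|Z_s|^{1/4}\,dx\,dy\,\frac{ds}s\ge c\,m^{7/8}. \tag{4.8}
$$

*Step 2: a bound for $H_s$ that does not involve the weights.* Let $s\in\mathcal I$. For $z=(x_0,y_0)\in\Omega$, let $\delta=\delta(z)$ be the distance to the union of $\partial\Omega$ and the $n$ lines $x+a_iy+b_i=0$. If $\delta>0$, put
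$$
\Phi(x,y)=\frac1{s\delta^2}\,\zeta\Big(\frac{x-x_0}{s\delta},\frac{y-y_0}\delta\Big).
$$
The mean value property gives $H_s(z)=\langle H_s,\Phi\rangle$, while $\langle\partial_xu_s,\Phi\rangle=0$. Since the symbol of $T_s$ is bounded,
$$
|\langle\partial_xT_sE,\Phi\rangle|\le C\|E\|_1\,\|\widehat{\partial_x\Phi}\|_1\le Cs^{-2}\delta^{-3}.
$$
Thus $|H_s(z)|\le Cs^{-2}\delta(z)^{-3}$ by (4.7). As $\int_\Omega\delta^{-3/4}\le Cn$, we obtain $\int_\Omega|H_s|^{1/4}\le Cns^{-1/2}$.

After rescaling $x$, inequality (4.4) gives $|H_s|\le Cn^4s^{-6}\le Cn^6$ on $(-\frac78,\frac78)^2$. Interior estimates for harmonic functions and Bernstein's inequality for $G$ now give
$$
|\partial_x^{26}Z_s|\le Cn^{6+26/4}=Cn^{25/2}\qquad\text{on }(-\tfrac34,\tfrac34)^2 .
$$
By Taylor's formula,
$$
|\varphi_w*Z_s-Z_s|\le Cw^{26}n^{25/2}\le Cw\qquad\text{on }\Omega',\quad 0<w\le n^{-1/2}. \tag{4.9}
$$

*Step 3: decomposition into rational functions.* For $l\ge0$ put $w_l=2^{-l}n^{-1/2}$ and
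$$
R_l=(\varphi_{w_l}-\varphi_{w_{l+1}})*\partial_xu_s=\sum_{i=1}^nc_i\,(\varphi_{w_l}-\varphi_{w_{l+1}})(x+a_iy+b_i)\,\rho(a_i/s).
$$
For fixed $(x,y)$, this is a function of $s$ as in Lemma 4.6. Its number of nonzero terms is at most
$$
k_l(x,y)=\#\{i:|x+a_iy+b_i|<w_l\},\qquad\text{and}\qquad\int_{\Omega'}k_l\le2nw_l .
$$

Off the lines, $\varphi_w*\partial_xu_s=0$ for small $w$. Hence $\sum_{l\ge0}R_l=\varphi_{w_0}*\partial_xu_s$. By (4.7) and (4.9), almost everywhere on $\mathcal I\times\Omega'$,
$$
Z_s=\sum_{l\ge0}R_l+R_*,\qquad R_*=-\varphi_{w_0}*\partial_xT_sE+O(w_0), \tag{4.10}
$$
and
$$
\|R_l\|_{L_2(\mathcal I)}\le Q_{w_l}+Q_{w_{l+1}}+Cm^{1/2}w_l .
$$
Put $\varepsilon'=\varepsilon+m^{1/2}/n$. Since $w_l^2\le1/n$, Lemma 4.7 gives
$$
\int_{\Omega'}\|R_l\|_{L_2(\mathcal I)}^{1/2}\le C(\varepsilon'/w_l)^{1/2},\qquad
\int_{\Omega'}\|R_*\|_{L_2(\mathcal I)}^{1/2}\le C(\varepsilon'/w_0)^{1/2}. \tag{4.11}
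$$

*Step 4: conclusion.* By Lemma 4.6, the Cauchy–Schwarz inequality and (4.11),
$$
\begin{aligned}
\int_{\Omega'}\int_{\mathcal I}|R_l|^{1/4}\,\frac{ds}s
&\le C\Big(\int_{\Omega'}\min(k_l,m)^{7/4}\Big)^{1/2}\Big(\frac{\varepsilon'}{w_l}\Big)^{1/4}\\
&\le Cm^{3/8}\min(nw_l,m)^{1/2}\Big(\frac{\varepsilon'}{w_l}\Big)^{1/4}.
\end{aligned}
$$
These bounds decay geometrically on both sides of $w_l=m/n$. Their sum is at most $Cm^{7/8}(n\varepsilon'/m)^{1/4}$. The term $R_*$ obeys the same bound, by Hölder's inequality and $w_0\ge m/n$.

Since $t\mapsto t^{1/4}$ is subadditive, (4.8) and (4.10) give
$$
c\,m^{7/8}\le Cm^{7/8}(n\varepsilon'/m)^{1/4}.
$$
Thus $n\varepsilon\ge cm-m^{1/2}$. As $m\asymp\log n$, the proposition follows. ∎

*Proof of Theorem 4.3.* Put $\beta(t)=t(1-t)/2$, so that $\int_0^1\beta=1/12$. A tensor product of univariate functions from $\mathring U^\alpha_\infty$ belongs to $\mathring U^\alpha_\infty$, and $\beta$ is such a function.

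For $\alpha<2$ take
$$
f=\pi^{-2}(2n)^{-\alpha}\sin(2\pi nx_1)\prod_{i\ge2}\beta(x_i).
$$
On a line parallel to the $x_1$-axis, $\partial_1N$ has at most $n$ jumps. It is therefore constant on at least $n$ of the $2n$ intervals $(\frac j{2n},\frac{j+1}{2n})$. On each of them, $\cos2\pi nx_1$ has $L_1$-distance $1/(\pi n)$ from the constants. Integration over the other variables gives the claim.

For $\alpha=2$ take $G$ from Proposition 4.4. Fix a smooth $\psi$ with $\psi(0)=\psi(1)=0$ and $|\psi''|\le1$ that is a positive multiple of $4t-2$ on $[\frac14,\frac34]$. Put
$$
f=\Big(\frac14\int_0^{x_1}G(2t-1)\,dt\Big)\,\psi(x_2)\prod_{i\ge3}\beta(x_i)\in\mathring U^2_\infty .
$$
Fix $x_3,\dots,x_d$ and substitute $x=2x_1-1$, $y=4x_2-2$. On $\Omega$, the function $\partial_1N$ has the form (4.3), and $\partial_1f=c\,G(x)y\prod_{i\ge3}\beta(x_i)$. Apply Proposition 4.4 and integrate over $x_3,\dots,x_d$. ∎

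## 5 Concluding remarks

We have found the order in $\varepsilon$ of the least size of a shallow ReLU network approximating $\mathring U^\alpha_\infty$ in $\mathring W^1_p$, for all $d\ge2$, $1<\alpha\le2$ and $1\le p\le\infty$ except the pair $(\alpha,p)=(2,\infty)$. In all these cases the exact boundary condition does not change the order. For the remaining pair, the exponent of the logarithm lies between $1$ and $3/2$, and we do not know its value.

For $\alpha=2$ and $p\le2$, the supremum of the admissible bases $B$ lies between $3/2$ and $12$. In the other cases we have not shown that the constant decays with $d$.

Our architectures do not depend on $f$. Unlike in [7], however, the hidden weights do, and they are selected by a probabilistic argument from Fourier coefficients rather than computed from point values.

## A Appendix: Proofs of Lemma 4.7 and Theorem 4.2

### A.1 Proof of Lemma 4.7

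We use the Mikhlin–Hörmander theorem with values in a Hilbert space $\mathcal H$; see [2] and [3, Theorem 6.1.6 and its proof]. It states that an operator-valued symbol $M$ on $\mathbb R\setminus\{0\}$ with $\|\eta^jM^{(j)}(\eta)\|\le C$, $j=0,1,2$, defines a multiplier of weak type $(1,1)$ on $\mathcal H$-valued functions.

Since $|\Omega'|=1$, it suffices to prove
$$
|\{Q_w>\lambda\}|\le C\|E\|_1/(w\lambda),\qquad\lambda>0 .
$$
A dilation in $x$ multiplies $s$ by a constant, so we may take $w=1$.

The function $v\mapsto\rho(e^v)=1/(2\cosh v)$ is a Schwartz function. Hence, for a Schwartz function $\kappa$,
$$
\rho\Big(\frac\eta{s\xi}\Big)=\operatorname{sgn}(\xi\eta)\int_{\mathbb R}\kappa(\tau)\,|\eta|^{\mathrm i\tau}|\xi|^{-\mathrm i\tau}s^{-\mathrm i\tau}\,d\tau .
$$
Define $\psi_\tau$ by $\hat\psi_\tau(\xi)=\operatorname{sgn}(\xi)|\xi|^{-\mathrm i\tau}\widehat{\varphi'}(\xi)$. As $\widehat{\varphi'}(0)=0$, Plancherel's theorem gives $\|(1+|x|)\psi_\tau\|_2\le C(1+|\tau|)$.

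Let $\mathcal H=L_2(d\tau)$ and
$$
K(x)=\big((1+|\tau|)^2\kappa(\tau)\psi_\tau(x)\big)_\tau\in\mathcal H .
$$
By the Cauchy–Schwarz inequality, $\int\|K(x)\|_{\mathcal H}\,dx\le C$. Thus $\|K*E\|_{L_1(\mathbb R^2;\mathcal H)}\le C\|E\|_1$.

Let $M(\eta)$ be multiplication on $\mathcal H$ by $(1+|\tau|)^{-2}\operatorname{sgn}(\eta)|\eta|^{\mathrm i\tau}$. It satisfies the hypothesis of the multiplier theorem. Plancherel's theorem in $\ln s$ gives
$$
Q_1=\sqrt{2\pi}\,\|M(D_y)(K*E)\|_{\mathcal H}\qquad\text{a.e.}
$$
Apply the weak type estimate in $y$ for each fixed $x$, and integrate over $x$. ∎

### A.2 Proof of Theorem 4.2

Powers of $d$ can be absorbed by increasing $B$ slightly. Since $|\cdot|_{1,p}\le d^{1/2}|\cdot|_{1,2}$, it suffices to bound the width for $p=2$.

Fix $K\in\mathbb N$ and $0<\eta<1/2$, and put $\Theta=[(1-\eta)\pi/2,\pi/2]$. Below, $C$ is absolute and $C_K$ depends only on $K$. For an atom $P$, let $s(P)$ be its number of slopes, and let
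$$
\|P\|_*=\max\Big(1,\ \sup_{\theta\in\Theta+2\pi\mathbb Z}\|P(\theta,\cdot)\|_{L_2(\mathbb I)}\Big).
$$

*Step 1: equidistant knots.* Let $\mu\in\mathbb N$ and $h=1/(2\mu)$. Let $g$ be a $2$-periodic trigonometric polynomial all of whose frequencies $\xi$ satisfy $h\xi\in\Theta$. With $\omega_i$ as in Lemma 3.3, we claim that $\mathring Sg$ has $2$-cost at most
$$
Cd^{3/2}\|g''\|_2\prod_{i=2}^d\beta_i,\qquad\beta_i=s(P_i)\,\|P_i\|_*\,\omega_i^2. \tag{A.1}
$$

For $L\in\mathbb N$ put $\delta=h/L$, and let $U$ be uniform on $(0,\delta)$. Define a periodic spline $\tilde g$ with knots in $U+\delta\mathbb Z$ by
$$
\tilde g''(x)=g''(x)\sum_{j\in\mathbb Z}e^{2\pi\mathrm ij(x-U)/\delta}.
$$
The frequencies $\xi'=\xi+2\pi j/\delta$ are distinct and nonzero, and $h\xi'\in\Theta+2\pi\mathbb Z$. Hence $\mathbb E\tilde g'=g'$ and $\|\tilde g'-g'\|_2\le C\delta\|g''\|_2$.

By (3.3) and Parseval's identity in $x$,
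$$
|\mathring S(\tilde g-g)|_{1,2}\le \frac{E_0}L,\qquad E_0=Cd^{1/2}h\,\|g''\|_2\prod_i\|P_i\|_*\,\omega_i .
$$
Here, in the derivative with respect to $y_i$, only the factor $P_i$ changes, and it is replaced by a factor bounded by $3\omega_i$. In the same way $|\mathring Sg|_{1,2}\le CE_0$, since $\|g'\|_2\le Ch\|g''\|_2$.

Shifts by $h\mathbb Z$ preserve the set of knots. So all terms of $S\tilde g$ with the same slope vector merge into one ridge spline with at most $2/\delta$ knots per period. By (3.4), the width of $\mathring S\tilde g$ is at most $Lt_0$, where
$$
t_0=Cdh^{-1}\prod_is(P_i)\,\omega_i .
$$

If $t\ge t_0$, take $L=\lfloor t/t_0\rfloor$. If $t<t_0$, take $L=1$, and use $(t_0/t)\mathring S\tilde g$ with probability $t/t_0$ and zero otherwise. In both cases the gradient is unbiased, the expected width is at most $t$, and the mean square error is at most $C(t_0E_0/t)^2$. This proves (A.1).

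*Step 2: economical atoms.* Put
$$
A_\nu^*(\theta,y)=\sqrt2\,\big(\sin\theta\,\sin2\nu\theta y-\sin2\nu\theta\,\sin\theta y\big).
$$
This atom has the four slopes $\pm1,\pm2\nu$. For $\theta=\pi/2+2\pi j$ it equals $\sqrt2\sin\big(\pi\nu(1+4j)y\big)$, which has norm $1$. It is Lipschitz in $\theta$, so $\|A_\nu^*\|_*\le1+C_K\eta$ for $\nu\le2^K$.

For $\theta\in\Theta$, the remainder $\phi_\nu-A_\nu^*(\theta,\cdot)$ is odd and vanishes at $\pm1$. Its derivatives up to order $6$ are at most $C_K\eta$ on $[-2,2]$. Divide it by $\cos\theta y-\cos\theta$, whose only zeros in $[-2,2]$ are the simple zeros $\pm1$. Multiply by a smooth even cut-off, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$, and expand in $\sin l\theta y$. This gives, on $\mathbb I$,
$$
\phi_\nu=A_\nu^*(\theta,\cdot)+\sum_{l\ge1}\gamma_{\nu,l}(\theta)A_l(\theta,\cdot),\qquad|\gamma_{\nu,l}(\theta)|\le C_K\,\eta\,l^{-5}. \tag{A.2}
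$$

Partition $\mathbb N$ into *cells* $T$: the singletons $\{\nu\}$ with $\nu\le2^K$, and the intervals $(2^{j-1},2^j]$ with $j>K$. Expand $\psi\in\operatorname{span}\{\phi_\nu:\nu\in T\}$ by (A.2) in the first case and by Lemma 3.2 in the second. Denote the coefficient of the atom $P$ by $\gamma_{T,P}(\theta,\psi)$. Assign numbers $\omega$ and $z$ to the pairs $(T,P)$ as follows.

| $T$ | $P$ | $\omega$ | $z$ |
|---|---|---|---|
| $\{\nu\}$ | $A_\nu^*$ | $1$ | $4(1+\eta^{1/2})(\pi\nu)^{-2}$ |
| $\{\nu\}$ | $A_l,\ l\ge1$ | $l$ | $\eta^{1/2}l^{-2}$ |
| $(2^{j-1},2^j]$ | $A_l,\ l\ne0$ | $1+2^{-j}\lvert l\rvert$ | $C_0\,4^{-j}\omega^{-2}$ |

If $T$ meets $[1,\mu]$, then $h|a|\le\omega$ for all slopes $a$ of $P$. Put $\beta_{T,P}=s(P)\|P\|_*\,\omega^2$. For a large absolute constant $C_0$, and for $\eta$ small in terms of $K$,
$$
\sum_P\Big(\frac{\beta_{T,P}}{z_{T,P}}\Big)^2|\gamma_{T,P}(\theta,\psi)|^2\le\|\psi''\|_{L_2(\mathbb I)}^2,\qquad\theta\in\Theta. \tag{A.3}
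$$
For the intervals this is Lemma 3.2. For a singleton and $\psi=\phi_\nu$, the left side is at most
$$
(\pi\nu)^4\Big(\frac{1+C_K\eta}{1+\eta^{1/2}}\Big)^2+C_K\eta\le(\pi\nu)^4 .
$$
Since $4\sum_\nu(\pi\nu)^{-2}=2/3$, we have
$$
Z:=\sum_{T,P}z_{T,P}\le\frac23+C2^{-K}+C_K\eta^{1/2}.
$$
Choose first $K$ and then $\eta$ so that $Z<1/B$.

*Step 3: summation.* Let $f\in\mathring U^2_\infty$ and $M=\lceil1/\varepsilon\rceil$. By (3.2), the terms of its sine series with $|\boldsymbol\nu|_\infty>M$ contribute at most $d^{1/2}\pi^{1-2d}/M\le\varepsilon/2$ to the error.

Split the remaining terms into $d$ groups according to the first index at which $\nu_i$ is maximal, and let that variable play the role of $x$. Partition $\{1,\dots,M\}$ into at most $1+\eta^{-1}\ln M$ bands, each contained in $[(1-\eta)\mu,\mu]$, where $\mu$ is its largest element.

Fix a group and a band for the $x$-frequency $\pi\nu$. Apply Step 2 in each of the other variables, with $\theta=\pi\nu/(2\mu)\in\Theta$. By (3.3), this writes the truncated series as a sum of terms $\mathring S_\lambda g_\lambda$, converging in $C^1$. The index $\lambda$ consists of a group, a band, and $d-1$ pairs $(T_i,P_i)$ whose cells meet $[1,\mu]$.

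Let $V_\lambda$ be the cost bound (A.1), and put $z_\lambda=\prod_iz_{T_i,P_i}$. The tensor product of the contractions (A.3), together with (3.2), gives $\sum_\lambda(V_\lambda/z_\lambda)^2\le Cd^3$. By Hölder's inequality,
$$
|\mathbf V|_{2/3}\le\Big(\sum_\lambda(V_\lambda/z_\lambda)^2\Big)^{1/2}\sum_\lambda z_\lambda\le Cd^{5/2}(1+\eta^{-1}\ln M)\,Z^{d-1}.
$$
Lemma 2.3 with $t=C|\mathbf V|_{2/3}/\varepsilon$ completes the proof. ∎
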